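# A network of spiking neurons can compute sparse representations arbitrarily slowly, or fail to converge

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) of Hu, Genkin and Chklovskii encodes a sparse representation in the firing rates of integrate-and-fire neurons, and its residual decays with time as $1/t$. We ask when the firing rates themselves converge this fast, for the continuous-time network with a noiseless $k$-sparse input, $k\ge2$. They do if the coherence of the dictionary is below $1/(2k-1)$. We show that no larger coherence bound suffices, even when basis pursuit recovers every $k$-sparse vector. We construct dictionaries on which, for almost every coefficient vector in $[1,2]^k$ on a fixed support, the distance to the sparse solution is $(\log t)^{-1+o(1)}$. Other dictionaries in the same family give the power laws $t^{-j/(k-1)+o(1)}$ with $1\le j\le k-2$, convergence that violates any prescribed rate, or no convergence at all. Such dictionaries also exist for every fixed reduction of the spike size.**

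## 1 Introduction

A spiking network can report a sparse representation of its input through the firing rates of its neurons. Every spike costs energy, so the efficiency of such a network depends on how quickly these rates approach the answer.

Hu, Genkin, and Chklovskii (2012) introduced HDA, a network of non-leaky integrate-and-fire neurons built on the architecture of Rozell, Johnson, Baraniuk, and Olshausen (2008). They proved that the residual between the input and its reconstruction is $O(1/t)$, and their simulations showed close agreement with basis pursuit (Chen, Donoho, & Saunders, 1998). However, a redundant dictionary has a null space, and errors in the null space leave the residual unchanged. The residual bound therefore gives neither a rate for the representation nor its convergence.

Later work obtained guarantees in other regimes. Tang, Lin, and Davies (2017) proved convergence, under an assumption on interspike intervals, for a different network with exponentially filtered synapses. Chou, Chung, and Lu (2019) studied instantaneous synapses with an adjustable spike strength. For dictionaries satisfying a nondegeneracy condition, and spike strengths below a bound that depends on the dictionary, they reached $\varepsilon$-optimal $l_1$-norm in time of order $\varepsilon^{-2}$. These results leave open what happens at a fixed spike strength, such as that of HDA. In particular, one might expect that whenever HDA finds the sparse solution, it does so at a polynomial rate.

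In this paper, we show that this expectation is false, and we locate the coherence at which it fails. Below coherence $1/(2k-1)$, a standard argument shows that HDA recovers every $k$-sparse vector with error $O(1/t)$. Under any larger coherence bound, we construct dictionaries on which the error follows a slower power law, decays logarithmically, violates any prescribed rate, or does not tend to zero although it becomes arbitrarily small. Each behavior occurs for almost every coefficient vector in $[1,2]^k$ on a fixed support, with the network started at rest. In the logarithmic case, accuracy $\varepsilon$ costs $\exp(\varepsilon^{-1+o(1)})$ spikes.

The number $1/(2k-1)$ is also the classical threshold for basis pursuit (Donoho & Elad, 2003; Gribonval & Nielsen, 2003). There it is sharp because two sparse vectors can produce the same input (Cai, Wang, & Xu, 2010). Our examples have no such ambiguity. They have just one redundant column, and basis pursuit recovers every $k$-sparse vector.

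The idea is as follows. The correct neurons follow a linear flow on a torus. An incorrect neuron can fire only when all the correct ones are close to threshold together, that is, when the flow enters a small window. The incorrect spikes advance a second torus rotation, which sets the size of the next window. The windows are occasionally tiny but never close, so incorrect spikes can become rare without ever stopping. This is reminiscent of torus flows with stopping points, whose time averages also depend on Diophantine properties (Andersson & Guihéneuf, 2022).

We state the model in §2. In §3 we describe a greedy schedule, and in §4 we derive a dictionary that makes HDA follow it. We estimate the waiting times between spikes in §5, prove the theorems in §6, and discuss their scope in §7.

## 2 Problem statement and the existing guarantee

Let $A\in\mathbb R^{m\times n}$ have unit columns $A_i$. Its coherence is $\max_{i\ne j}|\langle A_i,A_j\rangle|$. Given $f=Au^0$, basis pursuit is the problem

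$$\min\|u\|_1\quad\text{s.t.}\quad Au=f.\tag{1}$$

We say that it recovers $u^0$ if $u^0$ is its unique solution.

Let $w(t)\in\mathbb Z^n$ hold the signed spike counts, with $w(0)=0$. For a threshold $\lambda>0$ and a spike strength $0<\alpha\le1$, the accumulated residual, the potentials and the output are

$$y(t)=tf-\alpha\lambda Aw(t),\qquad v(t)=A^Ty(t),\qquad u(t)=\alpha\lambda w(t)/t.\tag{2}$$

Whenever $\|v\|_\infty\ge\lambda$, a node with the largest $|v_i|$ fires, which adds $\operatorname{sign}(v_i)$ to $w_i$. This is repeated, with no time passing, until $\|v\|_\infty<\lambda$. Ties may be broken arbitrarily.

The case $\alpha=1$ is continuous-time HDA, with simultaneous threshold crossings resolved as in the hopping algorithm of Hu et al. (2012). The parameter $\alpha$ and the use of $y$ follow Chou et al. (2019).

Each spike lowers $\|y\|_2^2$ by at least $\alpha\lambda^2$, so a bounded time interval contains finitely many spikes. Moreover, $y$ lies in the column span of $A$ and $A^Ty$ is bounded. Hence $f-Au(t)=y(t)/t=O(1/t)$, which is Theorem 2 of Hu et al. (2012). Our subject is

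$$\operatorname{err}(t)=\|u(t)-u^0\|_2 .$$

Throughout, we fix $k\ge2$, $\alpha$ and $\lambda$. We put $\mu_0=1/(2k-1)$ and fix any $\mu_1>\mu_0$. If $G$ is the Gram matrix of at most $k$ unit vectors with coherence $\mu\le\mu_0$, diagonal dominance gives

$$\|Gz\|_\infty\le2\|z\|_\infty,\qquad \|z\|_\infty\le\frac{\|Gz\|_\infty}{1-(k-1)\mu}\le2\|Gz\|_\infty.\tag{3}$$

Except in Theorem 1, we measure $t$ and $y$ in units of $\alpha\lambda$. Then $y=tf-Aw$, $u=w/t$, and the threshold is $\theta=1/\alpha\ge1$.

We write $\mathbf 1$ for the all-ones vector and $\|x\|_{\mathbb T}$ for the $l_\infty$-distance from $x$ to the nearest integer vector. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

## 3 A greedy schedule

We first specify the order in which the incorrect nodes will fire. Let $r\ge1$. Call $\beta\in\mathbb R^r$ *admissible* if its entries are positive, their sum is less than 1, and $1,\beta_1,\dots,\beta_r$ are linearly independent over $\mathbb Q$. Define two vectors indexed by $0,\dots,r$,

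$$\pi=\Big(1-\sum_i\beta_i,\ \beta_1,\dots,\beta_r\Big),\qquad \phi=\Big(-\frac12,\ \frac1{2r},\dots,\frac1{2r}\Big),$$

and the positive numbers

$$D_N=\Big\|N\beta+\frac1{2r}\mathbf 1\Big\|_{\mathbb T},\qquad N=0,1,2,\dots\tag{4}$$

Starting from $x^0=\phi$, iterate

$$i(N)=\operatorname{argmax}_i\,x^N_i/\pi_i,\qquad x^{N+1}=x^N+\pi-\mathbf e_{i(N)},\tag{5}$$

where $\mathbf e_i$ is a coordinate vector. This is a divisor method of apportionment (Balinski & Young, 1982) with shifted starting points. Each $x^N_i/\pi_i-N$ is a nonzero rational multiple of $1/\pi_i$. Since the ratios $\pi_i/\pi_j$ are irrational for $i\neq j$, the maximizer is unique.

**Lemma 1:** For all $N$, $\|x^N\|_\infty\le r$ and $\max_i x^N_i/\pi_i\asymp D_N$, with constants depending only on $\beta$.

**Proof:** The entries of $x=x^N$ sum to zero, so the selected entry is nonnegative. By induction all entries exceed $-1$, and hence $\|x\|_\infty\le r$. The zero sum also gives

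$$\|x\|_\infty/r\le\max_i x_i/\pi_i\le\|x\|_\infty/\pi_{\min}.$$

Put $\Delta=\|x\|_{\mathbb T}=\|N\pi+\phi\|_{\mathbb T}$. Then $D_N\le\Delta\le rD_N$ and $\Delta\le\|x\|_\infty$. Since $x$ is bounded, it suffices to show that $\|x\|_\infty=\Delta$ whenever $\Delta<\pi_{\min}/2$.

In that case $(r+1)\Delta<1/2$, so the integer vector nearest to $x$ has sum zero. Suppose it is nonzero. Then $x_i\le\Delta-1$ and $x_j\ge1-\Delta$ for some $i,j$. Because $x_i<-1/2$, the index $i$ has been selected before. Just after its last selection, we had

$$(x_i+1)/\pi_i\ge x_j/\pi_j.$$

Each later step adds 1 to the left side and at most 1 to the right side, so the inequality still holds. But its left side is at most $\Delta/\pi_i<1/2$, and its right side exceeds $1/2$. This contradiction concludes the proof.

## 4 Derivation of the dictionary

The dictionary has three kinds of nodes. The $k$ *signal nodes* carry the true representation. The *ring nodes* form $r+1$ rings, which take turns according to (5). The *starters* fire once each and activate the rings. We call ring nodes and starters *auxiliary*. The vectors $A_1,\dots,A_k$, the vectors $Z_i$, the vectors $H_p$ and the vectors $E_j$ introduced below lie in four mutually orthogonal spaces.

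**Parameters.** Choose $\epsilon>0$ with $\epsilon<\mu_0/(6\theta)$ and $\mu_0+3\epsilon\le\mu_1$, and put $\rho=1-\epsilon$. Note that $\mu_0\le1/3$ and $\epsilon<1/18$. Choose an even $L\ge2k$ with $\rho^{L/2-1}\le\epsilon$, and an integer $J\ge\epsilon^{-2}$. The last parameter, $\delta>0$, is taken sufficiently small after all the others and $\beta$ are fixed.

Define $\eta\in(1/2,1)$ and $b$ by

$$b=(1-\eta)\theta,\qquad 1-\mu_0\eta^2=2(b+\delta).\tag{6}$$

The function $1-\mu_0\eta^2-2(1-\eta)\theta$ is strictly increasing on $[1/2,1]$, negative at $1/2$ and positive at 1. Thus (6) has a unique solution for small $\delta\ge0$, and $b\to b_0\in(0,1/2)$ as $\delta\to0$. Put $\kappa=b_0/\epsilon<1/(2\epsilon)$.

**Signal nodes.** Let $S=\{1,\dots,k\}$, and let $A_1,\dots,A_k$ be unit vectors with pairwise inner products $-\mu_0$. Their Gram matrix $G$ is positive definite. Their mean $a$ satisfies

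$$\langle a,A_i\rangle=\|a\|_2^2=\frac{1-(k-1)\mu_0}{k}=\mu_0.$$

This identity is where the value $1/(2k-1)$ enters.

**Ring nodes.** Choose $Z_0,\dots,Z_r$ with

$$\|Z_i\|_2^2=1/\pi_i-1,\qquad \langle Z_i,Z_j\rangle=-1\quad(i\ne j).$$

By the Cauchy–Schwarz inequality, this Gram matrix is positive semidefinite and its kernel is spanned by $\pi$. The vector $X^N=2\delta\sum_i x^N_iZ_i$ stores the state of the schedule. It satisfies

$$X^{N+1}=X^N-2\delta Z_{i(N)},\qquad \langle\delta Z_i,X^N\rangle=2\delta^2x_i^N/\pi_i.\tag{7}$$

Take a graph made of $r+1$ directed cycles of length $L$ that share a single vertex $o$. These cycles are the rings $0,\dots,r$, and each edge will be a node of the network. Write $e^-$ and $e^+$ for the tail and head of an edge $e$. The first two edges of each ring, counted from $o$, are its *gates*.

For ring $i$, put $c_i=\delta^2\|Z_i\|_2^2$ and $\zeta_i=(L\delta-2c_i)/(L-2)$, which is positive for small $\delta$. We want linearly independent vectors $H_p$, one for each vertex $p$, such that

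$$\Lambda_e=\|H_{e^-}-H_{e^+}\|_2^2,\qquad B_e=\langle H_{e^-}-H_{e^+},H_{e^-}\rangle$$

take the following values.

| Edge of ring $i$ | $\Lambda_e$ | $B_e$ |
|---|---|---|
| first gate | $2(b+\delta)-c_i$ | $b$ |
| second gate | $2(b+\delta)-c_i$ | $b+c_i$ |
| any other edge | $2(b+\delta)$ | $b+\zeta_i$ |

For $\delta=0$, these values are attained by

$$\langle H_p,H_{p'}\rangle=\kappa\rho^{\operatorname{dist}(p,p')},\tag{8}$$

where dist is the undirected graph distance. To see that (8) is positive definite, embed the graph isometrically in a Hamming cube. Give each ring its own $L/2$ bits, and traverse the ring by switching these bits on one at a time and then off in the same order. Then (8) is $\kappa$ times a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$.

For $\delta>0$, keep $\|H_o\|_2^2=\kappa$, and keep (8) for distinct nonadjacent vertices. Define the remaining entries by following each ring:

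$$\langle H_{e^-},H_{e^+}\rangle=\|H_{e^-}\|_2^2-B_e,\qquad \|H_{e^+}\|_2^2=\|H_{e^-}\|_2^2-2B_e+\Lambda_e.$$

The definition is consistent at $o$, because $\sum_e(\Lambda_e-2B_e)=0$ on each ring by the choice of $\zeta_i$. The resulting matrix tends to (8) as $\delta\to0$. It is therefore positive definite for small $\delta$, and the vectors $H_p$ exist.

The column of an edge $e$ in ring $i$ is

$$A_e=\eta a+q_e,\qquad q_e=H_{e^-}-H_{e^+}+\begin{cases}\delta Z_i,&e\text{ a gate},\\0,&\text{otherwise}.\end{cases}\tag{9}$$

It has unit norm by (6). At $\delta=0$, (8) gives

$$\langle q_e,H_p\rangle=\pm b_0\rho^{\operatorname{dist}(e,p)}.\tag{10}$$

Here $\operatorname{dist}(e,p)$ is the distance from $p$ to the nearer endpoint of $e$, and the sign is positive exactly when that endpoint is the tail. The nearer endpoint is unique because the graph is bipartite.

**Starters.** Let $h^0=H_o+X^0$, so that $\|h^0\|_2^2\le1/(2\epsilon)$ for small $\delta$. Choose $J$ distinct numbers $\eta_j\in[1+\epsilon,1+2\epsilon]$ and $J$ orthonormal vectors $E_j$. The starter columns are

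$$A_j=\eta_ja-h^0/J+\gamma_jE_j,\qquad \gamma_j^2=1-\mu_0\eta_j^2-\|h^0\|_2^2/J^2.\tag{11}$$

They have unit norm, and $1/2<\gamma_j^2<1-\mu_0$.

Identify the span of all the columns with $\mathbb R^m$, and call the resulting dictionary $A(\beta)$.

**Lemma 2:** For small $\delta$, the dictionary $A(\beta)$ has $n=m+1$ columns and coherence at most $\mu_1$, and basis pursuit recovers every $k$-sparse vector.

**Proof:** Consider distinct edges $e,e'$ at $\delta=0$. If both endpoints of $e'$ give the same sign in (10), their exponents differ by one, so $|\langle q_e,q_{e'}\rangle|\le b_0\epsilon$. Otherwise $e'$ is opposite to $e$ in the same ring, and $|\langle q_e,q_{e'}\rangle|=2b_0\rho^{L/2-1}$. Both values are strictly below $\epsilon$, and this persists for small $\delta$.

We also have $\|h^0\|_2/J\le\epsilon/2$. Hence every inner product of distinct columns has magnitude at most

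$$(1+2\epsilon)^2\mu_0+\epsilon\le\mu_0+3\epsilon\le\mu_1.$$

A null vector vanishes on the starters because of the $E_j$. It is constant along each ring because the $H_p$ are independent. These constants are proportional to $\pi$ because of the $Z_i$. The null space is therefore spanned by the vector with entries $\pi_i$ on ring $i$ and $-L\eta/k$ on $S$.

Since $L\eta/k>1$, the $k$ largest magnitudes in this vector sum to $L\eta$. The others sum to $L>L\eta$. Adding a nonzero null vector to any $k$-sparse vector thus strictly increases its $l_1$-norm. This concludes the proof.

We now run the network on $f=Au^0$, where $u^0$ equals $\omega\in[1,2]^k$ on $S$ and vanishes elsewhere. Every signal node receives positive input, because

$$(G\omega)_i\ge1-2(k-1)\mu_0>0.\tag{12}$$

Let $\sigma=\langle a,y\rangle$ be the mean potential of the signal nodes, and set $\eta_j=\eta$ for ring nodes. Define the *gap* $\xi_j$ of an auxiliary node by

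$$v_j=\theta+\eta_j(\sigma-\theta+\xi_j).$$

Thus $v_j\ge\theta$ exactly when $\sigma\ge\theta-\xi_j$. Let $h$ be the component of $y$ in the span of the $H_p$ and $Z_i$. For a ring node $e$ and a starter $j$, (9) and (11) give

$$\eta\,\xi_e=\langle q_e,h\rangle-b,\qquad \eta_j\xi_j=(\eta_j-1)\theta-\langle h^0,h\rangle/J-\gamma_j^2w_j.\tag{13}$$

In particular, gaps change only at auxiliary spikes.

The *prescribed order* of auxiliary spikes begins with the starters, once each, by decreasing $\eta_j$. It continues with laps $N=0,1,2,\dots$, where lap $N$ consists of the $L$ edges of ring $i(N)$ in order from $o$. We call the next node in this order the *due* node.

**Lemma 3:** For small $\delta$, the following hold for every $\omega\in[1,2]^k$.

1. All spikes are positive, the signal potentials are nonnegative, and the auxiliary spikes follow the prescribed order.
2. The due node has gap $\xi\in(0,\mu_0/2)$. Just before it fires, all signal potentials lie in $[\theta-k\xi,\theta]$.
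3. The two gates of lap $N$ have the same gap when due, and it is $\asymp D_N$. The gaps of all other due nodes are bounded below by a positive constant.

**Proof:** We first compute the gaps along the prescribed order, and then show that the network follows that order.

After $l\le J$ starters have fired, $h=(l/J)h^0$. During lap $N$, (7) and (9) give $h=H_p+X^N-l\delta Z_{i(N)}$, where $p$ is the tail of the due edge and $l\in\{0,1,2\}$ now counts the gates passed in this lap. By Lemma 1, this is $H_p+O(\delta)$ uniformly in $N$. For small $\delta$ we therefore always have $\|h\|_2^2\le1/(2\epsilon)$ and $|\langle h^0,h\rangle|/J\le\epsilon/2$.

By (13), a starter that has not fired has $0<\xi_j<3\epsilon\theta<\mu_0/2$. Its gap equals $\theta-(\theta+\langle h^0,h\rangle/J)/\eta_j$, which increases with $\eta_j$. A starter that has fired has a negative gap, since $\gamma_j^2>1/2$.

While some starter has not fired, (10) gives $\eta\xi_e\le-b_0/J+o(1)<0$ for every ring node, where $o(1)$ refers to $\delta\to0$. During the laps, an edge whose tail is not $p$ has $\eta\xi_e\le-\epsilon b_0+o(1)<0$. For an edge of ring $i$ whose tail is $p$, the table and (7) give

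$$\eta\,\xi_e=\begin{cases}2\delta^2x_i^N/\pi_i,&e\text{ a gate},\\ \zeta_i,&\text{otherwise}.\end{cases}\tag{14}$$

At the second gate, the extra $c_i$ in $B_e$ cancels the effect of the shift $-\delta Z_i$ made by the first gate. Several edges share a tail only at $o$, and there (5) picks the largest value in (14).

The due node therefore always has the strictly largest gap. By Lemma 1, this gap lies in $(0,\mu_0/2)$ for small $\delta$ and satisfies claim 3.

Auxiliary nodes cannot reach $-\theta$ while $\sigma\ge0$. Indeed, ring potentials are then at least $-b_0-o(1)>-1$, and starter potentials are at least $-\epsilon/2-\gamma_j^2>-1$.

Now proceed by induction on the spikes. Between spikes the signal potentials increase, by (12). A signal spike leaves the firing node at potential at least $\theta-1\ge0$, raises the other signal potentials, and lowers $\sigma$ by $\mu_0$. An auxiliary spike lowers each signal potential by $\eta_j\mu_0\in(\mu_0/2,2/3)$.

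Just before the first spike of any instant, all potentials are at most $\theta$. Hence $\sigma\le\theta-\xi$, and no auxiliary node other than the due one can be at threshold. After that first spike, $\sigma<\theta-\mu_0/2$, so no auxiliary node can fire later in the same instant.

An auxiliary spike is therefore always the first of its instant, and it comes from the due node. Just before it, $v_i\le\theta$ on $S$ and $\sum_{i\in S}(\theta-v_i)=k\xi$, which gives claim 2. Since $\theta-k\xi\ge2/3$, the signal potentials remain nonnegative afterwards. This completes the induction and the proof.

## 5 Waiting times

Lemma 3 fixes the order of the auxiliary spikes independently of $\omega$. Their timing is governed by the flow $t\omega$ on the torus. Define

$$T(x,s)=\inf\{t\ge0:\|t\omega-x\|_{\mathbb T}\le s\},$$

$$T_-(s)=T\big(\tfrac\eta k\mathbf 1,s\big),\qquad T_+(s)=\sup_xT(x,s).$$

Both $T_\pm$ are nonincreasing, and $T_-\le T_+$. Let $t_N$ be the time at which $N$ laps have been completed, and let $N(t)$ be the number completed by time $t$.

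**Lemma 4:** Suppose $T_+(s)<\infty$ for all $s>0$. Then for $N\ge1$,

$$\sum_{j=0}^{N-1}T_-(CD_j)\le t_N\le C\sum_{j=0}^{N-1}\big(1+T_+(cD_j)\big).\tag{15}$$

For all sufficiently large $t$,

$$\operatorname{err}(t)\asymp\|u(t)\|_1-\|u^0\|_1\asymp N(t)/t.\tag{16}$$

**Proof:** The signal potentials are $v_S=Gz$, where

$$z=t\omega-w_S-\frac1k\Big(\sum_{j\notin S}\eta_jw_j\Big)\mathbf 1.\tag{17}$$

Once the spikes of an instant have been processed, $\|z\|_\infty\le2\theta$ by (3).

For the lower bound, let the two gates of a lap have gap $\xi$ and fire a time $\tau$ apart. By Lemma 3 and (3), the values of $z$ just before the two spikes differ by at most $2k\xi$ in each coordinate. By (17), their difference is $\tau\omega-\frac\eta k\mathbf 1$ modulo $\mathbb Z^k$. Hence $\tau\ge T_-(2k\xi)$. Summing over the laps gives the left side of (15).

For the upper bound, let $t_0$ be zero or the time of an auxiliary spike, and let $\xi$ be the gap of the node that is due next. Put $z^*=G^{-1}(\theta-\xi/2)\mathbf 1$. By the definition of $T_+$, there are $\tau$ and $w^*\in\mathbb Z^k$ with

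$$4\theta+1\le\tau\le4\theta+1+T_+(\xi/8),\qquad \|z(t_0)+\tau\omega-w^*-z^*\|_\infty\le\xi/8.$$

The lower bound on $\tau$ ensures that $w^*\ge0$. By (3), all entries of $v^*=G(z(t_0)+\tau\omega-w^*)$ lie strictly between $\theta-\xi$ and $\theta$.

Suppose that no auxiliary node fires in $(t_0,t_0+\tau]$. We claim that each signal node $i$ fires at most $w_i^*$ times in this interval. The argument is the least action principle for sandpiles (Fey, Levine, & Peres, 2010). Just before a first violation, the offending node $i$ has fired $w_i^*$ times, and every other signal node $j$ has fired at most $w_j^*$ times. The input (12) is positive and the off-diagonal entries of $G$ are negative. Hence $v_i\le v_i^*<\theta$, and node $i$ cannot fire. This proves the claim.

Each signal spike lowers $\sigma$ by $\mu_0$, so the claim implies that $\sigma(t_0+\tau)$ is at least the mean of $v^*$. This mean exceeds $\theta-\xi$, which leaves the due node above threshold, a contradiction. The wait is thus at most $4\theta+1+T_+(\xi/8)$. Summing over the starters and the laps, and using claim 3 of Lemma 3, gives the right side of (15). In particular, $N(t)\to\infty$.

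Finally, the auxiliary counts are nonnegative and sum to $LN(t)+O(1)$. By (17), $w_S-t\omega=-(L\eta/k)N(t)\mathbf 1+O(1)$. Therefore $\|w-tu^0\|_2\asymp N(t)$ and

$$\|w\|_1-t\|u^0\|_1=(1-\eta)LN(t)+O(1).$$

Dividing by $t$ gives (16) and concludes the proof.

We next estimate $T_\pm$ for typical $\omega$. Hitting-time estimates of this kind are well known (see Dettmann, Marklof, & Strömbergsson, 2017), and we include a proof of the form we need. It uses the transference theorem of Banaszczyk (1993): for a full-rank lattice in $\mathbb R^k$, the covering radius times the length of a shortest nonzero dual vector is at most $k/2$.

**Lemma 5:** Put $d=k-1$ and $W_i^\pm=2^{-id}T_\pm(2^{-i})$. For almost every $\omega\in[1,2]^k$, the functions $T_\pm$ are finite, and

$$T_\pm(s)=s^{-d+o(1)}\quad(s\to0),\qquad \sum_{i=0}^MW_i^\pm=M^{1+o(1)}\quad(M\to\infty).$$

**Proof:** Take $\omega$ uniformly at random. We first show that for $0<s\le1/(4k)$ and $T>0$,

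$$\Pr\big(T_-(s)\le T\big)\le CTs^d,\qquad \Pr\big(T_+(s)>T\big)\le\frac C{Ts^d}.\tag{18}$$

Suppose $\|\tau\omega-\frac\eta k\mathbf 1\|_{\mathbb T}\le s$ for some $0\le\tau\le T$. Since $1/(2k)<\eta/k<1/2$, we have $T\ge1/(8k)$, and $|\tau\omega_1-l-\eta/k|\le s$ for an integer $0\le l\le2T$. Put $\tau_l=(l+\eta/k)/\omega_1\ge1/(4k)$. Then

$$\|\tau_l\omega_i-\eta/k\|_{\mathbb T}\le3s\qquad(i=2,\dots,k).$$

For fixed $l$ and given $\omega_1$, these $d$ events are independent, and each has probability at most $6s(1+4k)$. There are at most $(2+8k)T$ values of $l$. This gives the first bound in (18).

For the second bound we may assume $T\ge2$. Let $P$ be the symmetric matrix with eigenvalue $T\|\omega\|_2/2$ along $\omega$ and eigenvalue $s$ on its orthogonal complement. Suppose the lattice $P^{-1}\mathbb Z^k$ has covering radius at most 1. Then every point is within distance $s$, modulo $\mathbb Z^k$, of some $\tau\omega$ with $|\tau|\le T/2$. Translating by $T\omega/2$ gives $T_+(s)\le T$.

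Thus, if $T_+(s)>T$, transference supplies a nonzero $p\in\mathbb Z^k$ with $\|Pp\|_2\le k/2$. This vector satisfies $|\langle p,\omega\rangle|\le k/T$ and $\|p\|_\infty\le k/s$. The probability that such a vector exists is at most

$$\sum_{0<\|p\|_\infty\le k/s}\frac{2k}{T\|p\|_\infty}\le\frac C{Ts^d}.$$

Now let $U_i$ be either $W_i^+$ or $1/W_i^-$, for $i\ge\log_2(4k)$. By (18), $\Pr(U_i>x)\le C/x$. The Borel–Cantelli lemma gives $U_i\le i^2$ for all large $i$, almost surely. Together with monotonicity and $T_-\le T_+$, this proves the first assertion.

Moreover, $\mathbb E\min(U_i,i^2)=O(\log i)$. Hence $\sum_iU_i/i^{1+\nu}$ is almost surely finite for every $\nu>0$, and $\sum_{i\le M}U_i\le M^{1+o(1)}$. For $U_i=W_i^+$ this is the required upper bound. For $U_i=1/W_i^-$, the Cauchy–Schwarz inequality turns it into $\sum_{i\le M}W_i^-\ge M^{1-o(1)}$. Since $W_i^-\le W_i^+$, this concludes the proof.

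## 6 Asymptotic performance limits

We now prove three theorems. Theorem 1 extends the $1/t$ bound from the residual to the representation when the coherence is below $\mu_0$. It is an application of the exact recovery argument for greedy pursuit (Tropp, 2004; Gribonval & Vandergheynst, 2006). Theorem 2 exhibits slower power laws and logarithmic decay under any larger coherence bound. Theorem 3 shows that under such a bound no rate, and not even convergence, can be guaranteed.

To see where the exponents come from, note that a lap with gap $s$ lasts about $s^{-(k-1)}$, while a fraction of about $s^r$ of the laps have gap below $s$. The mean duration of a lap behaves like $\int_0^1s^{r-k}\,ds$. This integral diverges as a power for $r<k-1$, diverges logarithmically for $r=k-1$, and converges for $r=k$.

**Theorem 1:** If $A$ has coherence $\mu<1/(2k-1)$ and $f=Au^0$ with $u^0$ $k$-sparse, then $\|u(t)-u^0\|_\infty\le2\lambda/t$ for all $t>0$.

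**Proof:** Let $S$ be the support of $u^0$. As long as only nodes in $S$ have fired, $y=A_Sz$ with $z=t(u^0-u)_S$. For $j\notin S$, (3) gives

$$|v_j|\le k\mu\|z\|_\infty\le\frac{k\mu}{1-(k-1)\mu}\|v_S\|_\infty.$$

The fraction is less than 1, so $j$ is never chosen to fire. Applying (3) again gives $\|z\|_\infty\le2\lambda$, which concludes the proof.

Let $\mathcal A$ be the class of dictionaries with unit columns, $n=m+1$ and coherence at most $\mu_1$, on which basis pursuit recovers every $k$-sparse vector. Recall that $k\ge2$, $0<\alpha\le1$ and $\mu_1>1/(2k-1)$ are arbitrary but fixed. Below, "almost every signal" means $u^0=(\omega,0,\dots,0)$ for Lebesgue-almost every $\omega\in[1,2]^k$. Constants in the proofs may depend on $\omega$.

**Theorem 2:** For each $r\in\{1,\dots,k-1\}$ there is a dictionary in $\mathcal A$ such that, for almost every signal, as $t\to\infty$,

$$\operatorname{err}(t)=\begin{cases}t^{-1+r/(k-1)+o(1)},&r<k-1,\\ (\log t)^{-1+o(1)},&r=k-1.\end{cases}$$

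**Proof:** Take $\beta_i=2^{i/(r+1)}/(2r)$ for $i=1,\dots,r$. This vector is admissible, and $A(\beta)\in\mathcal A$ by Lemma 2.

The numbers $1,\beta_1,\dots,\beta_r$ form a basis of a real number field. Two classical facts therefore apply (Cassels, 1957, Chapter V):

1. For all integers $j\ge1$, $\|j\beta\|_{\mathbb T}\ge cj^{-1/r}$.
2. For every $x\in\mathbb R^r$ and $0<s\le1$, any $\lceil Cs^{-r}\rceil$ consecutive integers include a $j$ with $\|j\beta-x\|_{\mathbb T}\le s$.

Let $Q_N(s)$ count the indices $0\le j<N$ with $D_j\le s$. The second fact gives $Q_N(s)\ge\lfloor cNs^r\rfloor$ for $s\le1$.

We also have $Q_N(s)\le CNs^r$. This is trivial for $s\ge D_0=1/(2r)$. For smaller $s$, the first fact shows that two counted indices differ by at least $cs^{-r}$. The first counted index is also at least $cs^{-r}$, because $\|2rj\beta\|_{\mathbb T}\le2rD_j$.

Consequently, the $l$-th smallest of $D_0,\dots,D_{N-1}$ is $\asymp(l/N)^{1/r}$. Put $M=\lfloor r^{-1}\log_2N\rfloor$. For $0\le i\le M$, there are $\asymp N2^{-ir}$ values of $l$ with $2^{-i-1}<(l/N)^{1/r}\le2^{-i}$, and these groups cover all $l$. Grouping the terms of (15) in this way gives, for a constant integer $i_0$,

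$$cN\sum_{i=0}^{M-i_0}2^{i(d-r)}W_i^-\le t_N\le CN\Big(1+\sum_{i=0}^{M+i_0}2^{i(d-r)}W_i^+\Big).$$

By Lemma 5, $t_N=N^{d/r+o(1)}$ if $r<d$, and $t_N=N(\log N)^{1+o(1)}$ if $r=d$. Inverting these relations gives $N(t)=t^{r/d+o(1)}$ and $N(t)=t(\log t)^{-1+o(1)}$, respectively. Equation (16) concludes the proof.

**Theorem 3:** (a) Let $\psi$ be any positive nonincreasing function with $\psi(t)\to0$. There is a dictionary in $\mathcal A$ such that, for almost every signal,

$$u(t)\to u^0\qquad\text{but}\qquad\limsup_{t\to\infty}\operatorname{err}(t)/\psi(t)=\infty.$$

(b) There is a dictionary in $\mathcal A$ such that, for almost every signal,

$$0=\liminf_{t\to\infty}\operatorname{err}(t)<\limsup_{t\to\infty}\operatorname{err}(t).$$

In particular, $u(t)$ has no limit.

**Proof:** In both parts we choose $\beta$ by the Baire category theorem in the open simplex $\Omega=\{\beta_i>0,\ \sum_i\beta_i<1\}$. The admissible vectors form a countable intersection of dense open subsets of $\Omega$. Formula (4) defines each $D_j$ as a continuous function on all of $\Omega$.

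(a) Take $r=k-1$. For any admissible $\beta$, the sequence $j\beta$ is equidistributed modulo $\mathbb Z^r$. For $i\ge1$, the indices with $2^{-i-1}<D_j\le2^{-i}$ therefore have density $(2^r-1)2^{-ir}$. By (15) and Lemma 5, for almost every signal,

$$\liminf_{N\to\infty}t_N/N\ge c\sum_{i\ge0}W_i^-=\infty.$$

Hence $N(t)/t\to0$, and $u(t)\to u^0$ by (16).

For each $N_0$, consider the set of $\beta\in\Omega$ such that

$$\min_{0\le j<N}D_j>\psi(N)^{1/(2k)}\tag{19}$$

for some $N\ge N_0$. This set is open. If $\beta_1$ is rational with odd denominator $q$, then $j\beta_1+1/(2r)$ is an odd integer divided by $2rq$. In that case $D_j\ge1/(2rq)$ for all $j$, so the set is also dense.

We can thus fix an admissible $\beta$ for which (19) holds for infinitely many $N$. By Lemma 5, $T_+(s)\le Cs^{-k}$ for $s\le1$. For large $N$ satisfying (19), the bound (15) then gives $t_N\le CN\psi(N)^{-1/2}$. Since $t_N\ge N$ eventually,

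$$\operatorname{err}(t_N)\ge c\,\psi(N)^{1/2}\ge c\,\psi(t_N)^{1/2}.$$

This proves (a).

(b) Take $r=k$ and $\nu=k-1/2$. Since $\nu<r$, the integral $I=\int_{[0,1]^r}\|x\|_{\mathbb T}^{-\nu}dx$ is finite. Consider the two open conditions

$$\frac1N\sum_{j=0}^{N-1}D_j^{-\nu}<2I,\tag{20}$$

$$D_N<2^{-N}.\tag{21}$$

Fix any cube in $\Omega$. The mean of $D_j^{-\nu}$ over this cube is finite for every $j$, and by periodicity it tends to $I$ as $j\to\infty$. For every large $N$, some point of the cube therefore satisfies (20). For every large $N$, some point of the cube also satisfies (21), because the zeros of $D_N$ form a grid of spacing $1/N$.

By the Baire category theorem, there is an admissible $\beta$ for which each of (20) and (21) holds for infinitely many $N$. Fix this $\beta$ and a signal satisfying Lemma 5.

Since $\nu>d$, we have $T_+(s)\le Cs^{-\nu}$ for $s\le1$. Along (20), the bound (15) gives $t_N\le CN$, so $\operatorname{err}(t_N)\ge c$.

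Along (21), the same bound gives $t_{N+1}\ge T_-(C2^{-N})\ge2^{N/2}$ for large $N$. Hence $\operatorname{err}(t_{N+1})\le C(N+1)2^{-N/2}\to0$. This concludes the proof.

By (16), Theorems 2 and 3 remain true when $\operatorname{err}(t)$ is replaced by the excess $l_1$-norm $\|u(t)\|_1-\|u^0\|_1$.

The rates also translate directly into energy. All spikes in our examples are positive, so their total number by time $t$ is $t\|u(t)\|_1$, which is $\asymp t$ in Theorem 2. In the case $r=k-1$, bringing the error below $\varepsilon$ for good takes $\exp(\varepsilon^{-1+o(1)})$ spikes. On the same input, $O(1/\varepsilon)$ spikes suffice for the residual.

## 7 Summary

The $1/t$ guarantee of HDA extends from the residual to a $k$-sparse representation when the coherence is below $1/(2k-1)$. Under any larger coherence bound, it cannot be replaced by any rate, or by convergence alone, even if basis pursuit recovers every $k$-sparse vector. As $k$ varies, every rational exponent in $(0,1)$ occurs as the exponent of convergence to the correct solution. Logarithmic convergence and divergence occur already for $k=2$.

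No fixed reduction of the spike strength removes these examples. This is consistent with Chou et al. (2019), since we choose the dictionary after the spike strength and do not impose their nondegeneracy condition.

The results are worst-case statements about dictionaries. The signal coefficients are typical, but the dictionaries are tuned so that the gaps approach zero without reaching it, and we have not optimized their size or the constant factors. Whether similar slowing occurs for random or learned dictionaries, or for the discrete-time version of HDA, remains open.
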